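# Distinct Vectors with Growing Hamming Distances: Thresholds for Tractability

Claude

*Autonomous unpublished manuscript*

## Abstract

Distinct Vectors asks for a smallest set of columns of a matrix on which all $n$ rows remain different. Let $h$ and $H$ be the minimum and maximum Hamming distance between rows. Froese classified the binary problem in terms of $H$. Froese, van Bevern, Niedermeier and Sorge then showed that, for constant $h$ and $H$, it is polynomial-time solvable if $H\le 2\lceil h/2\rceil+1$ and NP-complete otherwise.

We remove the assumption that the distances are constant. The tractable side then splits into three types. The first, which includes equidistant matrices, is polynomial-time solvable for $H\le 2\sqrt n-2$ and NP-complete for $H\le 2\sqrt n+n^{\varepsilon}$. The other two are solvable in $2^{O(H\log H)}$ and $2^{O(H^2)}$ time, up to polynomial factors, and are NP-complete for $H\le n^\varepsilon$. Their thresholds for polynomial time are $(\log n)^{1+o(1)}$ and $(\log n)^{1/2+o(1)}$, unless 3-SAT with $m$ clauses is solvable in $2^{O(m^{1-\delta})}$ time for some $\delta>0$.

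## 1 Introduction

Picture a botanist who has answered a long list of yes-or-no questions for every species on an island. For her field guide she wants the fewest questions that still identify each species. Her task is known to be easy if any two species differ in nearly the same fixed number of answers. As the survey grows, however, this number is likely to grow too. We determine how fast it may grow before her task becomes hard.

### 1.1 The Problem

> **Distinct Vectors**
> **Input:** A matrix $S\in\{0,1\}^{n\times d}$ with distinct rows, and $k\in\mathbb N$.
> **Question:** Do the rows remain distinct on some set of at most $k$ columns?

We assume $n\ge3$. Let $h$ and $H$ be the minimum and maximum Hamming distance between two rows, and let $w:=\lceil h/2\rceil$. We call $S$ *homogeneous* if $H\le 2w+1$, that is, if all distances lie in $\{2w-1,2w,2w+1\}$.

Among any three rows, two have even distance. Hence a homogeneous matrix has one of three types:

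- **Type I:** $(h,H)=(2w,2w)$ or $(h,H)=(2w-1,2w)$.
- **Type II:** $(h,H)=(2w,2w+1)$.
- **Type III:** $(h,H)=(2w-1,2w+1)$.

Outside the homogeneous case, the problem is NP-complete already for constant distances [FBNS16]. So only these three types need to be studied.

### 1.2 Overview and Results

Section 3 gives the algorithms and a problem kernel with $O(H^3)$ rows. Section 4 gives the hardness results. Table 1.1 shows the resulting classification.

**Table 1.1:** Overview of the results. Each entry is an upper bound imposed on $H$, and $\varepsilon>0$ is arbitrary.

| Type | Polynomial time (Theorems 3.1, 3.5) | No polynomial time† (Theorem 4.5) | NP-complete (Theorem 4.5) |
|---|---|---|---|
| I | $2\sqrt n-2$ | $2\sqrt n+(\log n)^{1+\varepsilon}$ | $2\sqrt n+n^\varepsilon$ |
| II | $O(\log n/\log\log n)$ | $(\log n)^{1+\varepsilon}$ | $n^\varepsilon$ |
| III | $O(\sqrt{\log n})$ | $(\log n)^{1/2+\varepsilon}$ | $n^\varepsilon$ |

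† Unless 3-SAT with $m$ clauses is solvable in $2^{O(m^{1-\delta})}$ time for some $\delta>0$.

In particular, a small gap $H-h$ does not by itself make the problem tractable: it is NP-complete even for $H=h$. For type I we locate the transition to NP-completeness including its leading constant. For types II and III we determine the exponent of $\log n$ under the stated assumption, but not the lower-order factors.

### 1.3 Related Work

Charikar et al. [CGK+00] studied Distinct Vectors as a feature selection problem. Froese [Fro12, Theorems 4.3 and 4.4] proved that the binary case is polynomial-time solvable for $H\le3$ and NP-hard for $H\ge4$.

The closest earlier result is the finer dichotomy of Froese, van Bevern, Niedermeier and Sorge [FBNS16] quoted in the abstract. They treat $h$ and $H$ as constants, so parts of the matrix whose size depends only on $H$ cost them nothing. The complexity of those parts is our subject. From their work we take the use of Deza's results on sunflowers and the padding with columns that contain a single 1.

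For the incidence matrix of a projective plane, solutions are known as semi-resolving sets. Observation 2.3 and the double counting in Lemma 4.2 follow Héger and Takáts [HT12], who study such sets. Finite planes have also been used to partition complements of sparse graphs into cliques [CFS14, DJO16]. Lemma 4.3 is a construction of this kind.

We state lower bounds as implications and do not assume the Exponential Time Hypothesis. A recent preprint [CJZ26] reports an algorithm for Exact Cover with $s$ sets whose exponential factor is $2^{O(s\log\log s/\sqrt{\log s})}$, which contradicts that hypothesis. Savings of this order do not affect the assumption in Table 1.1.

## 2 Preliminaries

**Notation.** Logarithms are to base two. We identify a row with the set of columns in which it has a 1, so the distance of two rows is $\Delta(x,y)=|x|+|y|-2|x\cap y|$. A column is *private* if it lies in exactly one row.

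The *trace* of a row $x$ on a column set $K$ is $x\cap K$. We call $K$ a *solution* if all traces are different, and write $\operatorname{opt}(S)$ for the minimum size of a solution.

*Flipping* a column exchanges its 0's and 1's. This changes neither distances nor solutions. Constant columns can be deleted, after which $d\le nH$.

The rows of even size and the rows of odd size form the two *parity classes*. In a homogeneous matrix, two rows of the same class have distance $2w$. A set of rows is a *star* if, after flipping suitable columns, its members are pairwise disjoint sets of size $w$.

**Theorem 2.1** (Deza [Dez73]). *If more than $w^2+w+2$ binary vectors have pairwise distance $2w$, then in every column all but at most one of them agree. Hence they form a star.*

**Observation 2.2** (cf. Bondy [Bon72]). *If $K$ yields at least $n-s$ different traces, then $\operatorname{opt}(S)\le|K|+s$. In particular, $\operatorname{opt}(S)\le n-1$.*

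Indeed, adding a column that separates two rows with equal traces increases the number of traces.

**Observation 2.3.** *If any two rows share at most one column, then $K$ is a solution if and only if no two rows have the same trace of size at most one.*

**Formulas.** Consider a 3-CNF formula with nonempty clauses, none containing a variable twice. Following Tovey [Tov84], replace the occurrences of each variable $x$ that occurs $r\ge2$ times by new variables $x_1,\dots,x_r$. Add the clauses $\neg x_i\vee x_{i+1}$, with indices modulo $r$. This preserves satisfiability and multiplies the number of clauses by at most four.

We call the result a *normalized* formula. Each of its literals lies in at most two clauses, two clauses share at most one literal, and no clause contains complementary literals.

For a normalized formula $\varphi$ with $m$ clauses, let $G_\varphi$ have one vertex for each occurrence of a literal. Two occurrences are adjacent if they lie in the same clause or are complementary. The independence number satisfies $\alpha(G_\varphi)\le m$, with equality exactly if $\varphi$ is satisfiable. An occurrence in an original clause has degree at most $2+1$, and one in an added clause has degree at most $1+2$. So $G_\varphi$ has maximum degree at most three.

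## 3 Algorithms for Homogeneous Matrices

### 3.1 A Polynomial-Time Case

The positive result for type I follows directly from Deza's theorem.

**Theorem 3.1.** *If $S$ has type I, $n\ge5$ and $H\le2\sqrt n-2$, then $\operatorname{opt}(S)=n-1$.*

*Proof.* We have $n\ge\max\{5,(w+1)^2\}>w^2+w+2$. Appending a column that records the parity of each row makes all distances equal to $2w$. By Theorem 2.1, after flipping, each column of $S$ lies in at most one row. Fewer than $n-1$ columns therefore leave two rows with empty trace. Observation 2.2 gives the upper bound. □

### 3.2 Fixed-Parameter Algorithms

We first show that a homogeneous matrix has a small solution unless one of its parity classes is a large star.

**Lemma 3.2.** *Let $S$ be homogeneous. If neither parity class is a star with more than $3w+1$ rows, then $n\le2(w^2+w+2)$ and $\operatorname{opt}(S)\le16w$.*

*Proof.* The bound on $n$ follows from Theorem 2.1, since $3w+1\le w^2+w+2$.

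Say that $K$ *identifies* a row if no other row of $S$ has the same trace on $K$. For each parity class $A$, we find at most $4w$ columns that identify all but at most $4w$ rows of $A$. Observation 2.2 then gives the lemma.

If $|A|\le3w+1$, no columns are needed. Otherwise $A$ is not a star. Choose three rows $x_1,x_2,x_3\in A$ and flip columns so that they are pairwise disjoint. Each then has size $w$. Put $K_0:=x_1\cup x_2\cup x_3$.

Any other row $y\in A$ has distance $2w$ from each $x_i$. So there is an integer $\lambda=\lambda(y)\ge0$ with
$$|y\cap x_i|=\lambda\quad(i=1,2,3),\qquad |y|=w+2\lambda,\qquad |y\setminus K_0|=w-\lambda .$$
Suppose that a row $z\ne y$ of $S$ has the same trace on $K_0$. Then
$$w+\lambda+|z\setminus K_0|=\Delta(z,x_1)\le2w+1,$$
and hence $\Delta(y,z)\le2w+1-2\lambda-2|(y\cap z)\setminus K_0|$. Since $\Delta(y,z)\ge2w-1$, we obtain
$$\lambda+|(y\cap z)\setminus K_0|\le1. \tag{3.1}$$
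Thus $K_0$ identifies all rows with $\lambda\ge2$.

The rows with $\lambda=0$, together with $x_1,x_2,x_3$, have size $w$ and are therefore pairwise disjoint. Since $A$ is not a star, some $y\in A$ has $\lambda(y)\ge1$. This row meets each of the disjoint rows in $\lambda(y)$ columns. So there are at most $|y|/\lambda(y)\le w+2$ of them.

The rows with $\lambda=1$ have size $w+2$ and pairwise share exactly two columns. If there are any, fix one, $y_0$, and use $K_0\cup y_0$, which has $4w-1$ columns. Let $y$ be another such row.

- If $y$ meets $y_0$ outside $K_0$, then $y$ is identified, by (3.1).
- Otherwise $y\cap K_0$ arises from the triple $y_0\cap K_0$ by exchanging one column for another column of the same $x_i$. There are $3(w-1)$ such triples, and each belongs to at most one row with $\lambda=1$.

At most $(w+2)+1+3(w-1)=4w$ rows of $A$ remain unidentified. □

A large star constrains all other rows.

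**Lemma 3.3.** *Let $S$ be homogeneous, and let a parity class $A$ consist of more than $3w+1$ pairwise disjoint rows of size $w$. Let $Q$ be the set of rows of size $w+1$, and let $P$ be the set of all other rows. Then:*

1. *The rows of $P$ are pairwise disjoint. They have size $w$, except for at most one of size $w-1$.*
2. *Two rows of $Q$ share exactly one column. A row of $P$ and a row of $Q$ share at most one.*
3. *For type I, $Q$ is empty. For type II, every row of $P$ consists of $w$ private columns.*
4. *Some column lies in all rows of $Q$, or $|Q|\le w^2+w+1$.*

*Proof.* A row $y\notin A$ has size at most $w+H\le3w+1$, so it is disjoint from some $x\in A$. The distance $\Delta(x,y)=w+|y|$ is odd, and thus $|y|=w\pm1$. Moreover, size $w+1$ is impossible for type I, and size $w-1$ is impossible for type II. Statements 1–3 now follow from $h\le|x|+|y|-2|x\cap y|\le H$, applied to all pairs of rows.

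For statement 4, suppose that no column lies in all rows of $Q$. Given a column $c$, choose $z\in Q$ with $c\notin z$. The rows of $Q$ containing $c$ meet $z$ in different columns, so there are at most $w+1$ of them. Counting through the columns of one row gives $|Q|\le1+(w+1)w$. □

The first alternative of statement 4 is essentially the sunflower case of [FBNS16]. We include a proof because we need a running time that does not depend on $w$.

**Lemma 3.4.** *In the situation of Lemma 3.3, suppose that $Q\neq\emptyset$ and that a column $c$ lies in all rows of $Q$. Then $\operatorname{opt}(S)$ can be computed in polynomial time.*

*Proof.* Divide the rows into two *sides* according to whether they contain $c$. Both sides are nonempty. A row of $P$ containing $c$ meets the rows of $Q$ only in $c$. Hence every other column lies in at most one row of each side. Let $B$ be the bipartite graph joining rows on opposite sides that share a column.

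A set $K\ni c$ is a solution exactly if $K\setminus\{c\}$ misses at most one row on each side. Try all choices of one exempt row per side, and let $R$ be the set of the other rows. Discard the choice if some row of $R$ has no column besides $c$. Otherwise, meeting all rows of $R$ without using $c$ is an edge cover problem. Its optimum is $|R|$ minus the size of a maximum matching of $B[R]$. This gives the best solution containing $c$.

Now let $K$ be a strictly smaller solution, so $c\notin K$. For each $e\in K$, the set $(K\setminus\{e\})\cup\{c\}$ is not a solution. Thus two rows on the same side have traces $\emptyset$ and $\{e\}$ on $K$. The row $z$ with empty trace is unique. Call its side $X$ and the other side $Y$. It follows that

- $K$ consists of one column other than $c$ from each row of $X\setminus\{z\}$, and
- every row of $Y$ contains at least two columns of $K$.

Conversely, every such set is a solution by Observation 2.3. For given $z$, it exists exactly if each row of $X\setminus\{z\}$ has a column other than $c$, and the rows of $Y$ can be assigned disjoint pairs of neighbors in $X\setminus\{z\}$. This is a bipartite matching problem with two copies of each row of $Y$. We try all $z$. □

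**Theorem 3.5.** *Distinct Vectors is solvable in $2^{O(H\log H)}(nd)^{O(1)}$ time for types I and II, and in $2^{O(H^2)}(nd)^{O(1)}$ time for type III. These times are polynomial for $H=O(\log n/\log\log n)$ and $H=O(\sqrt{\log n})$, respectively.*

*Proof.* Delete constant columns. To test whether a parity class with more than $3w+1$ rows is a star, flip each column so that its majority value in the class is 0, and check disjointness.

If Lemma 3.2 applies, then $d=O(w^3)$. We try all sets of at most $16w$ columns, of which there are $2^{O(H\log H)}$.

Otherwise Lemma 3.3 applies after flipping. If $Q=\emptyset$, the rows are pairwise disjoint and $\operatorname{opt}(S)=n-1$. By Lemma 3.4, we may therefore assume that $Q$ is nonempty, has no common column, and satisfies $|Q|\le w^2+w+1$.

*Type II.* Choose two rows $x,y\in Q$ and a row $z\in Q$ that avoids their common column. Every other row of $Q$ meets all three, and $x\cap y\cap z=\emptyset$. So every row of $Q$ has at least two columns in $x\cup y\cup z$. Adding one column from each row of $P$ but one gives a solution. Hence
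$$\operatorname{opt}(S)\le3(w+1)+|P|-1 .$$
Every solution contains at least $|P|-1$ private columns of rows of $P$. An optimal solution therefore uses at most $3(w+1)$ of the $O(w^3)$ columns in rows of $Q$.

We try all such subsets. The rows of $P$ are interchangeable, so two completions suffice for each subset: one column from every row of $P$, or one column from every row of $P$ except a fixed one.

*Type III.* For each $f\colon Q\to\{0,1,2\}$, we seek a smallest solution $K$ with $\min\{2,|y\cap K|\}=f(y)$ for all $y\in Q$. By Observation 2.3, a set with these counts is a solution exactly if both of the following hold:

- **(a)** The number of zeros of $f$ plus the number of rows of $P$ missed by $K$ is at most one.
- **(b)** Each $e\in K$ lies in at most one row $y\in Q$ with $f(y)=1$, and in none if $\{e\}$ is the trace of a row of $P$.

Divide the columns into groups: one for each row of $P$, and a singleton for each remaining column. Given $f$, condition (b) can be checked separately in each group.

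Process the groups by dynamic programming, trying the at most $2^w$ subsets of each. A state records the counts for the rows of $Q$ so far, truncated at two, and whether zero or one rows of $P$ have been missed. For each state we store the fewest columns needed. At the end we check that the counts equal $f$ and that (a) holds. Over all $f$, this takes $9^{|Q|}2^w(nd)^{O(1)}=2^{O(H^2)}(nd)^{O(1)}$ time. □

### 3.3 A Problem Kernel

**Corollary 3.6.** *A homogeneous instance can be reduced in polynomial time to an equivalent instance with $O(H^3)$ rows and $O(H^4)$ columns.*

*Proof.* By the case distinction above, it suffices to consider the situation of Lemma 3.3 with $|Q|=O(w^2)$. Then only $O(w^3)$ rows of $P$ meet a row of $Q$. All other rows of $P$, except possibly one, consist of $w$ private columns.

While there are two such rows $x,x'$, delete $x$ and decrease $k$ by one. This is correct because the optimum drops by exactly one. Indeed, every solution meets $x$ or $x'$, so by symmetry some optimal solution meets $x$, and the columns of $x$ separate no other rows. Conversely, one column of $x$ extends any solution of the smaller matrix. Finally, delete constant columns. □

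## 4 Hardness for Homogeneous Matrices

Both reductions take place in the affine plane $\mathbb F_q^2$ for a prime $q$. They use a standard form of the method of conditional expectations [Rag88].

**Lemma 4.1.** *Suppose that $s$ choices are made in turn, each from an explicit list of options, and that each option increments some of $M$ counters by one. The counters start at zero. Assume that, at every step, each counter is incremented by at most a fraction $p$ of the options. Then one can choose in polynomial time so that every counter ends at most at $\log M+\frac32ps$.*

*Proof.* Always choose an option minimizing $\sum_i2^{c_i}$, where the $c_i$ are the resulting counter values. By averaging, this sum grows by a factor of at most $1+p$ per step. It ends at most at $M(1+p)^s$, and $\log(1+p)\le\frac32p$. □

### 4.1 Equidistant Matrices Close to Deza's Bound

To approach $H=2\sqrt n$, we use almost all points of the plane as rows. We remove a few horizontal and vertical lines so that all slanted lines become slightly shorter than the remaining axis-parallel ones. This small difference forces almost all axis-parallel lines into every optimal solution.

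**Lemma 4.2.** *For a normalized formula $\varphi$ with $m$ clauses, one can compute an integer $t$ with $60m\le t=O(m)$ and the following property. Given a prime $q$ with $11t\le q\le2^{t/6}$, one can construct in $q^{O(1)}$ time a matrix $S$ and integers $k$ and $w\le q+t$ such that:*

1. *$S$ has at least $(q-t)^2$ rows. Each row has $w+1$ columns, at least two of them private. Any two rows share exactly one column.*
2. *If $\varphi$ is satisfiable, then $\operatorname{opt}(S)\le k$. Otherwise $\operatorname{opt}(S)\ge k+2$.*

*Proof.* **A covering problem.** Let $G$ consist of eight disjoint copies of $G_\varphi$. For each vertex $v$, let $T_v$ be its set of incident edges, filled up to size three with new elements. Two of these triples share at most one element, and they are disjoint exactly if their vertices are nonadjacent. Let $U$ be their union and $\mu:=|U|$. Then $\mu$ is even and $12m\le\mu\le72m$. Put $t:=5(\mu+2)$.

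Let $\rho$ be the least number of sets covering $U$, where the triples $T_v$ and all sets of size at most two are allowed. Then
$$\rho=\frac{\mu-\alpha(G)}2=\frac\mu2-4\alpha(G_\varphi). \tag{4.1}$$
For the upper bound, take $\alpha(G)$ disjoint triples and pair up the remaining elements. For the lower bound, list the sets of a cover in any order. Those contributing three new elements are pairwise disjoint triples, so $\mu\le2\rho+\alpha(G)$.

**Construction.** Let $R:=\{0,\dots,t-1\}\subseteq\mathbb F_q$. We choose $R'\subseteq\mathbb F_q$ of size $t$ such that
$$|(\beta R+b)\cap R'|\le t/2\qquad\text{for all }\beta,b\in\mathbb F_q,\ \beta\ne0. \tag{4.2}$$
To do so, select its elements one at a time, with a counter for each pair $(\beta,b)$. Lemma 4.1 applies with $p=1/10\ge t/(q-t)$. It gives the bound $2\log q+3t/20\le t/2$.

Put $X:=\mathbb F_q\setminus R$, $Y:=\mathbb F_q\setminus R'$ and $a:=q-t$. Identify $U$ with a subset of $Y$. The rows of $S$ are the *grid points* $X\times Y$ and the *extra points* $\{0,1\}\times U$. We describe each column by the points at which it has a 1:

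- *Axis columns:* the $a$ horizontal lines with ordinate in $Y$ and the $a$ vertical lines with abscissa in $X$.
- *Slanted columns:* all lines that are neither horizontal nor vertical.
- *Short columns:* the triples $\{0\}\times T_v$, all pairs in $\{0\}\times U$ that lie in no such triple, and all pairs in $\{1\}\times U$.

Any two rows share exactly one column. So far, each row has at most $q+\mu-1$ columns. Set $w:=q+\mu$ and add private columns until every row has $w+1$ columns. This proves statement 1.

We claim that
$$2a-2+\rho\le\operatorname{opt}(S)\le2a+\rho. \tag{4.3}$$
By (4.1), statement 2 then holds with $k:=2a+\mu/2-4m$.

**Upper bound.** Take all axis columns and at most $\rho$ further columns covering $\{0\}\times U$. Every grid point and every point $(0,y)$ has a trace of size at least two. The points $(1,y)$ lie on different selected horizontal lines. By Observation 2.3, this is a solution.

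**Lower bound.** Let $K$ be an optimal solution, so $|K|\le2a+\mu$. Let $r$ be the number of its non-axis columns. An axis column contains $a$ grid points. A slanted line $y=\beta x+b$ contains $q-|(\beta R+b)\cup R'|\le a-t/2$ grid points, by (4.2). All other columns contain at most one.

At most one grid point has empty trace, and at most $|K|$ have a trace of size one. Counting incidences between $K$ and the grid gives
$$2a^2-|K|-2\le|K|a-rt/2 .$$
Hence $rt/2\le(2a+\mu)(a+1)-2a^2+2=(\mu+2)(a+1)$. It follows that $r\le2(a+1)/5<a/2$.

Suppose that $K$ omits two horizontal axis columns, with ordinates $y$ and $y'$. Then the $a$ pairs $\{(x,y),(x,y')\}$ with $x\in X$ must be separated by non-axis columns. Each such column separates at most two of these pairs, which contradicts $r<a/2$. The same argument applies to vertical columns. Thus $K$ contains at least $2a-2$ axis columns.

Finally, no axis column separates a pair $\{(0,y),(1,y)\}$ with $y\in U$. For any other column, the values $y$ whose pair it separates form a triple $T_v$ or a set of size at most two. Hence $r\ge\rho$, which proves (4.3). □

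### 4.2 Encoding Formulas of Quadratic Size

For type III we fit a formula with $\Theta(w^2)$ clauses into rows of size $w+1$. This requires the following design.

**Lemma 4.3.** *Given a graph with $m$ vertices and maximum degree at most three, one can compute in polynomial time a family of vertex sets, called blocks, such that any two vertices lie in exactly one common block, every edge is a block, and every vertex lies in $O(\sqrt m)$ blocks.*

*Proof.* Choose a prime $q$ with $\sqrt{2m}\le q\le2\sqrt{2m}$. Place the vertices one at a time on unused points of $\mathbb F_q^2$. Keep a counter for each point $z$. Increment it when the new vertex is placed on the line through $z$ and one of the new vertex's already placed neighbors other than $z$.

There are always at least $q^2/2$ options, and at most $3q$ of them increment a given counter. By Lemma 4.1 with $p=6/q$, we can keep all counters at most $2\log q+9m/q\le7q$.

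Identify each line $L$ with the set of vertices on it. Let $Z_L$ be the set of vertices on $L$ that have an earlier neighbor on $L$. The blocks obtained from $L$ are $L\setminus Z_L$ and all pairs in $L$ that meet $Z_L$. Any two vertices lie in exactly one block, and every edge is a block.

Fix a vertex $z$. There are at most three lines with $z\in Z_L$, and each gives at most $q-1$ blocks containing $z$. Every other line through $z$ gives $1+|Z_L|$ such blocks. A vertex in one of these latter sets $Z_L$ is a neighbor of $z$ or has incremented the counter of $z$. It also lies on only one line through $z$. The number of blocks containing $z$ is therefore at most
$$3(q-1)+(q+1)+(3+7q)=11q+1. \qquad\square$$

### 4.3 NP-Hardness and Lower Bounds

**Lemma 4.4.** *There is a constant $\kappa\ge1$ with the following property. Let $\varphi$ be a normalized formula with a sufficiently large number $m$ of clauses, and let $N$ be an integer with $m^2\le N\le2^m$. For each type, one can construct in $N^{O(1)}$ time an instance of that type with $n\ge N$ rows that is a yes-instance exactly if $\varphi$ is satisfiable. Moreover,*

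- *$H\le2\sqrt n+\kappa m$ for type I, with either $h=H$ or $h=H-1$ as desired,*
- *$H\le\kappa m$ for type II, and*
- *$H\le\kappa\sqrt m$ for type III.*

*Proof.* *Type I.* Apply Lemma 4.2 with a prime $q\in[2N,4N]$, which is admissible for large $m$. Then $n\ge(q-t)^2\ge N$, and all distances equal
$$2w\le2(q-t)+4t\le2\sqrt n+4t .$$
To obtain $h=H-1$, delete one private column. An identical column remains, so the optimum does not change.

*Type II.* Apply Lemma 4.2 with a prime $q\in[11t,22t]$, so that $w=O(m)$. Add $N$ rows, each consisting of $w$ new private columns. The distances are now $2w$ and $2w+1$.

Every solution meets at least $N-1$ of the new rows, and the new columns separate no old rows. Conversely, one column from each new row extends any old solution. The new optimum thus lies between $\operatorname{opt}(S)+N-1$ and $\operatorname{opt}(S)+N$. It is at most $k+N$ exactly if $\varphi$ is satisfiable.

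*Type III.* Join two clauses if they share a literal. This graph has maximum degree at most three, and its edges correspond bijectively to the literals that occur twice. Apply Lemma 4.3. Create a *clause row* for each clause and a column for each block.

Each literal $\ell$ receives a column $e_\ell$ that lies in exactly the clause rows whose clause contains $\ell$. If $\ell$ occurs twice, this is the column of its edge. Otherwise it is a new column. For each clause $C$, also add a new column $e_C$ to its row. Pad the clause rows with private columns to a common size $w+1=O(\sqrt m)$, with $w\ge2$. Any two clause rows share exactly one column.

Now add a set $P$ of further rows:

- $\{e_x,e_{\neg x}\}$ for each variable $x$,
- $\{e_C\}$ for each clause $C$, and
- $N$ initially empty *dummy rows*.

Pad each of these to size $w$ with private columns. The rows of $P$ are pairwise disjoint, and each shares at most one column with each clause row. Both intersection sizes 0 and 1 occur, so the matrix has type III. Set $k:=|P|-1$.

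Given a satisfying assignment, select the columns of the true literals, all columns $e_C$, and one column from each dummy row but one. These are $k$ columns. The rows of $P$ have different traces, and every clause row has a trace of size at least two. By Observation 2.3, this is a solution.

Conversely, let $K$ be a solution with $|K|\le k$. It meets all but at most one of the disjoint rows of $P$. So it consists of exactly one column from each of $|P|-1$ of them. The empty set and all singletons of $K$ are therefore traces of rows of $P$.

Consequently, the row of each clause $C$ contains at least two columns of $K$. Each of them lies in a row of $P$, and at most one is $e_C$. Hence $K$ contains $e_\ell$ for a literal $\ell$ of $C$. Since $K$ never contains both $e_x$ and $e_{\neg x}$, the formula is satisfiable. □

**Theorem 4.5.** *Let $\varepsilon>0$ and $\gamma>1$.*

1. *Distinct Vectors is NP-complete for type I with $H\le2\sqrt n+n^\varepsilon$, even if $h=H$. It is NP-complete for each of the types II and III with $H\le n^\varepsilon$.*
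2. *If Distinct Vectors is polynomial-time solvable in any one of the following cases, then 3-SAT with $m$ clauses is solvable in $2^{O(m^{1/\gamma})}$ time:*
   - *type I with $H\le2\sqrt n+(\log n)^\gamma$,*
   - *type II with $H\le(\log n)^\gamma$,*
   - *type III with $H\le(\log n)^{\gamma/2}$.*

*Proof.* Membership in NP is clear. Normalize the input formula and solve formulas of bounded size directly.

For statement 1, apply Lemma 4.4 with $N=m^j$, where $j\ge2$ is a fixed integer with $j\varepsilon>1$. The reduction runs in polynomial time, and $\kappa m\le n^\varepsilon$ for large $m$.

For statement 2, apply it with $\log N=\lceil(\kappa^2m)^{1/\gamma}\rceil$. Then $m^2\le N\le2^m$ for large $m$, and $(\log n)^\gamma\ge\kappa^2m$. So the instance satisfies the required bound on $H$. Constructing and solving it takes $N^{O(1)}=2^{O(m^{1/\gamma})}$ time. □

The same implication applies to the running times in Theorem 3.5. For $0<\varepsilon<1$, an exponential factor of $2^{O(H^{1-\varepsilon})}$ for type II, or of $2^{O(H^{2-\varepsilon})}$ for type III, would give polynomial time in one of the cases of statement 2.

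The kernel yields a converse. It shows that any polylogarithmic threshold requires an assumption on the complexity of 3-SAT.

**Corollary 4.6.** *For each of the types II and III, the following are equivalent:*

1. *For every $\gamma$, Distinct Vectors is polynomial-time solvable for this type with $H\le(\log n)^\gamma$.*
2. *For every $\delta>0$, 3-SAT with $m$ clauses is solvable in $2^{O(m^\delta)}$ time.*

*Proof.* Theorem 4.5 shows that 1 implies 2. Conversely, Corollary 3.6 and the Cook–Levin theorem turn an instance into an equivalent 3-CNF formula with $O(H^j)$ clauses, for a constant $j$. Statement 2 with $\delta=1/(j\gamma)$ then gives polynomial time. □

## 5 Conclusion

The tractable side of the Hamming distance dichotomy extends to growing distances, but at three different scales. Type I remains easy essentially up to Deza's bound and becomes NP-complete within an additive $n^\varepsilon$ of it. In types II and III, a hard submatrix can sit beside an arbitrarily large star. It can encode formulas of size $\Theta(H)$ in type II, and of size $\Theta(H^2)$ in type III, where it may share columns with the star.

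**Future Work.** We leave open whether type II is solvable in $2^{O(H)}(nd)^{O(1)}$ time. It also remains to settle type I immediately above $2\sqrt n-2$, a range that contains the computation of minimum semi-resolving sets in projective planes. Finally, all our results concern binary matrices, and we have not determined the thresholds for larger alphabets.
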